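# Strategy Proof Mechanisms for Three or More Facilities with Large Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism for capacitated facility location decides where the facilities go and also which facility serves each agent. We ask whether this second power still matters when the capacities are too large to bind. When agents on a line choose their own facility, no deterministic, anonymous and strategy proof mechanism for three or more facilities has a bounded approximation ratio. We show that this impossibility disappears when the mechanism makes the assignment.

For $n$ agents and any number $m\ge 2$ of facilities, each of capacity at least $n-m+1$, we give a deterministic, anonymous and strategy proof mechanism with ratio $2^{O(m)}$ for the maximum distance and $2^{O(m)}n$ for the total distance. For three facilities, we can also handle capacities that do bind. If they have equal capacity $c\ge\lfloor n/2\rfloor$, a second such mechanism 4-approximates the maximum distance and sends every agent to a facility nearest her report. When $c\ge n-2$, its ratio is 2, which is optimal.

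## 1 Introduction

In a facility location problem, agents report positions on a line and a mechanism places facilities to serve them. We want agents to report truthfully, and we want the distances they travel to be close to optimal (Procaccia and Tennenholtz 2013). When facilities have capacities, the mechanism must also assign agents to facilities, as a school authority assigns pupils to schools (Aziz et al. 2020; Walsh 2020).

Walsh (2020) studies how approximation guarantees change as spare capacity grows. He points out that lower bounds for the uncapacitated problem do not transfer automatically, because a capacitated mechanism is *imposing*: an agent must use the facility she is given. For two facilities, he nevertheless arrives at the uncapacitated lower bound once capacities are large. This suggests a question. Does the capacitated problem always turn into the uncapacitated one when there is enough spare capacity?

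We show that, with three or more facilities, it does not. The uncapacitated problem then has no deterministic, anonymous and strategy proof mechanism with a bounded ratio (Fotakis and Tzamos 2014). The capacitated problem with capacities of at least $n-m+1$ has one for every $m$, although the two problems have the same optimal solutions. For three equal facilities, it is enough that each can serve $\lfloor n/2\rfloor$ agents. To our knowledge, deterministic strategy proof mechanisms with a bounded ratio on all profiles, for $n>m\ge3$, were previously known only for equal capacities with no spare capacity at all (Auricchio, Wang and Zhang 2024).

## 2 Formal Background

There are $n$ agents and $m$ facilities on the real line, with $n>m\ge2$. We number the agents so that their reports satisfy $x_1\le\dots\le x_n$, and write $x_{-i}$ for the reports of the agents other than $i$. A *solution* locates each facility and assigns each agent to a facility, respecting the capacities. Facilities may share a location.

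A deterministic *mechanism* maps reports to a solution. It is *strategy proof* if no agent can, by misreporting, reduce the distance from her true position to the facility assigned to her. It is *anonymous* if permuting the agents changes neither the set of facility locations nor the distance travelled from any reported position. It has *approximation ratio* $\rho$ for the maximum (total) distance if this distance is always at most $\rho$ times the optimum.

We call the capacities *ample* if each is at least $n-m+1$. Let $w_k(z)$ be the least length such that $k$ closed intervals of that length cover the points $z$. Let $D$ be the minimum, over feasible assignments, of the greatest distance between two agents who share a facility.

**Proposition 1.** *The optimal maximum distance is $D/2$, and the optimal total distance is at least $D$. With ample capacities, every way of serving the agents at $m$ or fewer locations is feasible, and so $D=w_m(x)$.*

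**Proof:** A group of diameter $d$ served by one facility has optimal maximum distance $d/2$ and total distance at least $d$. For the second claim, group the agents by the location serving them, and split groups until there are exactly $m$ non-empty ones. Each then has at most $n-m+1$ members. ⋄

We write $\operatorname{med}$ for the median of three numbers, and $\pi_I(s)$ for the point of a closed interval $I$ nearest to $s$.

## 3 What Is Already Known

**Uncapacitated facilities.** Suppose that each agent uses the facility nearest her true position. For $m\ge3$, no deterministic, anonymous and strategy proof mechanism has a ratio bounded by a function of $n$ and $m$, for either objective. This holds even when $n=m+1$ (Theorem 7.1 in Fotakis and Tzamos 2014).

Randomization avoids the impossibility (Fotakis and Tzamos 2016; Aziz, Mackenzie and Suzuki 2026; Jia 2026). So does a promise that the agents form well separated clusters (Fotakis and Patsilinakos 2021). Imposing mechanisms were introduced by Nissim, Smorodinsky and Tennenholtz (2012) and developed by Fotakis and Tzamos (2010). The mechanisms in both papers are randomized.

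**Capacitated facilities.** Aziz et al. (2020) and Walsh (2020) study deterministic mechanisms with bounded ratios for two facilities. Auricchio, Wang and Zhang (2024) 2-approximate the maximum distance in two settings. One has two facilities of capacity at least $\lfloor n/2\rfloor$. The other has $m$ facilities of capacity exactly $n/m$, where the ranks of the agents already determine an optimal assignment. With spare capacity they no longer do.

**Ideas we reuse.** Medians with phantom points are due to Moulin (1980). Describing a strategy proof mechanism by the options it leaves each agent is standard (Barberà and Peleg 1990). Placing a facility at twice a losing agent's distance, so that she is indifferent to it, appears in the Dictatorial mechanism that Fotakis and Tzamos (2014) adapt from Lu et al. (2010). It also appears in the capacitated mechanisms above. Fotakis and Patsilinakos (2021) serve well separated clusters from near their edges. We do this too, but make no assumption about the profile.

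## 4 Three Facilities

Consider three facilities of capacity $c\ge\lfloor n/2\rfloor$, so that $n\le 2c+1$. By Proposition 1, we may suppose $c\le n-2$.

The **ThreePoint** mechanism is defined as follows. If all reports coincide, it puts all the facilities there. Otherwise, rescale so that $x_1=0$ and $x_n=1$. Two facilities go to 0 and 1. The location $y$ of the third is chosen in two steps.

**Step 1.** If $x_{c+1}<\frac12$, let $t=x_{c+1}$. If $x_{n-c}>\frac12$, let $t=x_{n-c}$. These cases are exclusive since $n-c\le c+1$. If neither holds, the two halves of the interval compete. Let $\ell$ be the largest report in $[0,\frac12]$ and $r$ the smallest in $[\frac12,1]$, and let

$$
t=\begin{cases}\min\{\frac12,\max\{\ell,\,2(1-r)\}\}&\text{if }\ell\ge1-r\quad\text{(the left wins)},\\[2pt] \max\{\frac12,\min\{r,\,1-2\ell\}\}&\text{otherwise}\quad\text{(the right wins)}.\end{cases}
$$

In every case $x_{n-c}\le t\le x_{c+1}$.

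**Step 2.** Call the profile *crowded* if more than $c$ agents lie in $(\frac14,\frac34)$. In a crowded profile, let $y=0$ if $x_{c+1}\le\frac12$, and $y=1$ otherwise.

In any other profile, let $u\in[0,\frac14]$ be least such that $(u,\frac34)$ contains at most $c$ agents. Let $v\in[\frac34,1]$ be greatest such that $(\frac14,v)$ contains at most $c$ agents. Set

$$y=\operatorname{med}(2u,\ t,\ 2v-1).$$

**Assignment.** Every agent goes to a nearest facility. If $y\in\{0,1\}$, agents at $\frac12$ go to $y$, and the two facilities at $y$ share the load. If $0<y<1$, an agent equidistant from $y$ and an end goes to that end, unless this would exceed its capacity. In that case she *overflows* to $y$.

None of our arguments depends on how the tie $\ell=1-r$ is broken, so we may appeal to the symmetry between left and right.

**Theorem 1.** *With three facilities of equal capacity $c\ge\lfloor n/2\rfloor$, ThreePoint respects the capacities, and is anonymous and strategy proof.*

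**Proof:** Anonymity is immediate. Since $n\le2c+1$ and some agent is at 1, we have the following fact.

> (F) If more than $c$ agents lie in $[0,s]$, then at most $c-1$ lie in $(s,1)$.

*Capacities.* Suppose $y\in\{0,1\}$. The two facilities at $y$ serve at most $n-1\le2c$ agents. In a crowded profile, the choice of $y$ leaves at most $c$ agents for the other end. In an uncrowded one, $y=0$ implies $x_{n-c}=t=0$, which again leaves at most $c$. The case $y=1$ is symmetric.

Suppose $0<y<1$. By (F), $u\le x_{c+1}$, so $y\le\max\{2u,t\}\le2x_{c+1}$. Hence at most $c$ agents strictly prefer 0 to $y$, and the facility at 0 is within capacity. By symmetry, so is the facility at 1. If some agent overflows, one end serves $c$ agents and the other at least one, leaving at most $c$ for $y$. Otherwise $y$ serves the agents in $(\frac y2,\frac{1+y}2)$. This interval lies in $(u,\frac34)$ if $y\le\frac12$, and in $(\frac14,v)$ if $y\ge\frac12$. It therefore contains at most $c$ agents.

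*Strategy proofness.* An agent at an extreme position travels no distance. Fix any other agent, and let $z_1=0\le\dots\le z_{n-1}=1$ be the remaining reports. If she reports a point outside $(0,1)$, she is served at that point, which is no better than the nearer of 0 and 1. So consider reports $s\in(0,1)$.

We first analyse Step 1. We claim that there is an interval $I=[\alpha,\beta]$, independent of $s$, such that $t=\pi_I(s)$ unless the agent is *outbid*. This means that either

$$s\le\tfrac14,\qquad x_{c+1}\ge\tfrac12,\qquad t\ge2s\qquad\text{and}\qquad\pi_I(s)\ge2s,$$

or the mirror image of these conditions holds.

If $z_{c+1}<\frac12$, take $I=[z_c,z_{c+1}]$. The case where more than $c$ of the other reports exceed $\frac12$ is symmetric. Otherwise, let $\ell'$ and $r'$ be the values of $\ell$ and $r$ computed from $z$, and set

$$
\alpha=\begin{cases}z_c&\text{if }z_c<\frac12,\\ \min\{\frac12,\max\{\ell',2(1-r')\}\}&\text{otherwise.}\end{cases}
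$$

Define $\beta\ge\frac12$ symmetrically. The report $s=\frac12$ gives $t=\frac12$, so by symmetry let $s<\frac12$. If $z_c<\frac12$, then $t=x_{c+1}=\max\{s,\alpha\}$. If not, the halves compete. When the left wins, again $t=\max\{s,\alpha\}$. When the right wins, $s\le\ell\le1-r'$. Then $s>\frac14$ gives $t=\alpha=\frac12$, while $s\le\frac14$ gives $t\ge\frac12\ge2s$ and $\alpha\ge2s$, so she is outbid. This proves the claim.

We now analyse Step 2. There are two cases.

In the first case, at least $c$ other agents lie in $(\frac14,\frac34)$. A report in this interval makes the profile crowded. A report $s\le\frac14$ in an uncrowded profile gives $u\ge s$, and so $y\ge2s$. By (F), she does not overflow. Reports $s\ge\frac34$ are symmetric. She is therefore always served at 0 or 1, and the truth gets her the nearer one.

In the second case, at most $c-1$ other agents lie in $(\frac14,\frac34)$, so the profile is never crowded. Define $u^*$ and $v^*$ like $u$ and $v$, but counting only the other agents and allowing only $c-1$ of them. Let $J=[2u^*,2v^*-1]$ and $K=\pi_J(I)$. Then $K$ is an interval independent of $s$, and $\pi_K=\pi_J\circ\pi_I$. We show two things:

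1. If she is served inside $(0,1)$, she is served at $\pi_K(s)$.
2. If $\pi_K(s)$ is strictly nearer to $s$ than both ends, then $y=\pi_K(s)$.

Together these say that every report gets her a point of $K\cup\{0,1\}$, and that the truth gets her a nearest one.

If $s\in(\frac14,\frac34)$, then $u=u^*$, $v=v^*$ and $t=\pi_I(s)$. Hence $y=\pi_K(s)$ and both statements hold.

By symmetry, it remains to consider $s\le\frac14$. Here $\min\{s,u^*\}\le u\le u^*$. Thus $u<s$ iff $u^*<s$, and in that event $u=u^*$. By the claim, $t<2s$ iff $\pi_I(s)<2s$, and in that event $t=\pi_I(s)$. Both $2v-1$ and $2v^*-1$ are at least $\frac12\ge2s$. It follows that $y<2s$ iff $\pi_K(s)<2s$, and in that event $y=\pi_K(s)$.

This proves both statements unless she overflows. If she does, then $x_{c+1}\le s$. So she is not outbid, and $t=\pi_I(s)\le s$. Also $u^*\le s$ by (F), so $u=u^*$. Hence $y=\max\{2u^*,\pi_I(s)\}=\pi_K(s)$ here too. ⋄

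On truthful reports, ThreePoint never keeps an agent from a nearer facility. The power to assign matters only when somebody lies.

**Example 1.** Let $c=2$ and suppose agents are at $0,4,6,10$. The facilities go to $0,5,10$. If the agent at 6 reports 13, they go to $0,6,13$. In the uncapacitated model she would use the facility at 6 and gain. Here she is assigned to the facility at 13.

## 5 Any Number of Facilities

We now allow any $m\ge2$ and suppose that capacities are ample. We offer each agent a menu of locations computed from the other reports, and serve her at the nearest one. Such a mechanism is automatically strategy proof. The difficulty is to make $n$ choices from $n$ different menus land on only $m$ points.

A *clustering* of a sorted list divides it into runs of consecutive entries, called clusters. Its *width* is the largest diameter of a cluster. Its *separation* is the smallest distance between two clusters, or $\infty$ if there is only one. It is *clear* if its separation exceeds 100 times its width. Let $A=102^{m-1}$.

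**Lemma 1.** *Every list $z$ has a clear clustering with at most $m$ clusters and width at most $A\,w_m(z)$.*

**Proof:** Start with at most $m$ clusters of width at most $w_m(z)$. While the clustering is not clear, merge the two closest clusters. Each merge multiplies the width by at most 102, and there are at most $m-1$ merges. ⋄

A clear clustering of width $d$ cuts exactly the gaps longer than $d$, so it is determined by its width. The *view* of agent $i$ is the clear clustering of $x_{-i}$ of least width among those with at most $m$ clusters. Write $d_i$ for its width and $\sigma_i$ for its separation. Then

$$\sigma_i>100\,d_i\qquad\text{and}\qquad d_i\le A\,w_m(x_{-i})\le A\,w_m(x).\tag{1}$$

The **LeaveOneOut** mechanism is defined as follows. Write $x_{-i}$ as $z_1\le\dots\le z_{n-1}$, with $z_0=-\infty$ and $z_n=+\infty$. The menu of agent $i$ has two parts.

- For each cluster $C$ in her view, with first entry $z_h$, it contains the closed interval $I(C)$ between $z_h$ and $\frac12(z_{h-1}+z_{h+1})$. This is a half-line if the second endpoint is infinite.
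- It contains every point at distance at least $3A\,w_{m-1}(x_{-i})$ from all the other reports.

She is served at the point of her menu nearest her report. Ties are broken in favour of the intervals $I(C)$, and then to the left.

**Example 2.** Let $m=2$ and suppose agents are at $0,500,501,1000$. The last agent sees the clusters $\{0\}$ and $\{500,501\}$, and is served at 500. Each middle agent sees a single cluster, and is served at 0 along with the first agent. So, unlike ThreePoint, this mechanism may keep an agent from her nearest facility.

Call an agent *remote* if she is served outside all her intervals $I(C)$. Put $x_0=-\infty$ and $x_{n+1}=+\infty$, and let $g_i=x_i-x_{i-1}$ be the gap to the left of agent $i$.

**Lemma 2.** *If $i$ is remote, then $g_i$ and $g_{i+1}$ both exceed $A\,w_{m-1}(x_{-i})$. In particular, they exceed the width of every agent's view.*

**Proof:** Let $e=\min\{g_i,g_{i+1}\}$ and $w=w_{m-1}(x_{-i})$. Each $I(C)$ contains the first point of $C$, so some interval is within $e+d_i\le e+Aw$ of $x_i$. The point serving $i$ is strictly nearer than this, yet is at distance at least $3Aw-e$ from $x_i$. Hence $e>Aw$. The second claim follows from (1), since $w\ge w_m(x)$. ⋄

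An agent $i$ who is not remote is *inside* if $i-1$ and $i+1$ are in the same cluster of her view. Otherwise, let $C$ and $C'$ be the clusters containing $i-1$ and $i+1$. Only one of them exists if $i$ is 1 or $n$. The intervals of clusters before $C$ lie at or to the left of the first point of $C$. Those of clusters after $C'$ lie at or to the right of the first point of $C'$. She is therefore served at the nearest point of $I(C)$ or of $I(C')$. We say that she *points left* in the first case, and otherwise that she *points right*.

Choices made from different menus meet at the points

$$p_j=\operatorname{med}\bigl(x_j,\ x_{j+1},\ \tfrac12(x_{j-1}+x_{j+2})\bigr),\qquad 1\le j<n.$$

**Lemma 3.** *Suppose that $i$ is not remote.*

*(a) If $i$ points right, then she is served at $p_i$, and $g_i\ge\sigma_i/5$ and $g_{i+1}\le4g_i$.*

*(b) If $i$ points left, then $g_{i+1}\ge\sigma_i/4$ and $g_i\le3g_{i+1}$.*

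*(c) Suppose that $i$ is inside or points left. Let $C$ be the cluster of her view containing $i-1$, and let $j$ be its first agent. Then $g_j\ge\sigma_i$. If $C=\{j\}$, then $i$ is served at $p_j$. Otherwise $j$ is not remote and does not point left, and $i$ is served at $p_j$ except possibly when*

$$i\text{ points left},\qquad C=\{i-2,i-1\}\qquad\text{and}\qquad g_j<g_i+d_i.\tag{E}$$

**Proof:** Suppose that $i$ is not inside. The interval $I(C')$ has endpoints $x_{i+1}$ and $\frac12(x_{i-1}+x_{i+2})$, so its nearest point to $x_i$ is $p_i$. Similarly, if $C=\{i-1\}$, the nearest point of $I(C)$ is $p_{i-1}$.

The inequalities in (a) and (b) are trivial for $i\in\{1,n\}$. For any other $i$, let $G=g_i+g_{i+1}\ge\sigma_i$. The interval $I(C)$ lies at or to the left of $\frac12(x_{i-1}+x_{i+1})$, and is within $g_i+d_i$ of $x_i$. The interval $I(C')$ lies at or to the right of this midpoint, and is within $g_{i+1}$ of $x_i$. If she points right, then $G/2-g_i\le g_i+d_i$, so $g_i\ge G/5$ by (1). If she points left, then $G/2-g_{i+1}\le g_{i+1}$, so $g_{i+1}\ge G/4$. This proves (a) and (b).

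In (c), either $j=1$ or the gap $g_j$ separates two clusters of her view. So $g_j\ge\sigma_i$. We have already dealt with $C=\{j\}$, so let $|C|\ge2$. Then $g_{j+1}\le d_i<g_j/100$. Hence $j$ is not remote by Lemma 2, and does not point left by (b).

Since $d_i<g_j$, the right endpoint of $I(C)$ is $x_j$. So $i$ is served at $x_j$ if she points left. The same holds if she is inside, because $x_j$ is then within $d_i$ of her, while the intervals of later clusters are at least $\sigma_i/2$ away.

Finally, $x_j=p_j$ whenever $x_{j+2}-x_j\le g_j$. If $i$ is inside or $|C|\ge3$, then $x_{j+2}-x_j\le d_i<g_j$. Otherwise $j+2=i$ and $x_{j+2}-x_j\le g_i+d_i$, which is at most $g_j$ unless (E) holds. ⋄

We can now prove our main result.

**Theorem 2.** *For all $n>m\ge2$, LeaveOneOut serves the agents at no more than $m$ locations. With ample capacities, it is therefore a feasible, anonymous and strategy proof mechanism.*

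**Proof:** Each agent gets a nearest point of a closed set that depends only on the multiset of other reports. This gives anonymity and strategy proofness. By Proposition 1, it remains to count the locations.

Let $\sigma=\min_i\sigma_i$. Divide the agents into *blocks* by cutting between $i-1$ and $i$ whenever $g_i\ge\sigma/5$ or one of these two agents is remote. An agent who forms a block by herself is a *singleton*. A *loner* is a singleton who is remote or points left. Every remote agent is a loner.

*One location per block suffices.* Give each block a label. A loner's block is labelled by the point serving her. Any other block, with first agent $j$, is labelled $p_j$. Here $j<n$, since agent $n$ is a loner if she is a singleton. We charge every agent to a block whose label serves her. A loner is charged to her own block. For the other agents we show:

> (∗) An agent $i$ who is not a loner can be charged to a block whose first agent $j$ is not a loner and has $g_j\ge\sigma_i/5$. If $i$ points right, then $j=i$.

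If $i$ points right, this is Lemma 3(a). If she is inside, it is Lemma 3(c). Suppose that she points left. By Lemma 3(b), she is last in her block. She is not a singleton, so $i-1$ is in her block and $g_i<\sigma_i/5$. Take $C$ and $j$ from Lemma 3(c). Since $g_i+d_i<\sigma_i\le g_j$, the exception (E) fails and she is served at $p_j$. Moreover, $j$ is not a loner. If $C=\{j\}$, this is because $j$ shares a block with $i$. Otherwise it is part of Lemma 3(c). This proves (∗).

*There are at most $m+1$ blocks.* Take an agent $i$ with $\sigma_i=\sigma$. Every cut gap is longer than $d_i$, by (1) and Lemma 2. So each cluster in her view lies within one block. There are at most $m$ such clusters, and they contain every agent but $i$.

If there are at most $m$ blocks, we are done. Suppose then that there are $m+1$. We will find a label that is repeated, or a block to which nobody is charged.

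*A walk to a short gap.* Let $\gamma>0$ be the length of the shortest gap between blocks. Start at this gap and repeat the following rule:

- If the agent on the right of the gap is a singleton pointing right, move to the gap on her right.
- Otherwise, if the agent on the left of the gap is a singleton pointing left, move to the gap on her left.
- Otherwise, stop.

The walk never changes direction. It stays among the $m$ gaps between blocks, since agent 1 never points left and agent $n$ never points right. Suppose it stops between agents $k-1$ and $k$. Then $k$ is not a singleton pointing right, and $k-1$ is not a singleton pointing left.

By Lemma 3, each move multiplies the length of the gap by at most 4. So $g_k\le4^{m-1}\gamma\le A\gamma$. Removing any agent $i$ leaves at least $m$ non-empty blocks, so $w_{m-1}(x_{-i})\ge\gamma$. By Lemma 2, neither $k-1$ nor $k$ is remote. In particular, $k-1$ is not a loner.

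*Blocks after short gaps are not charged.* Call an agent $i$ *blurred* if some cluster in her view meets two blocks. Then $d_i\ge\gamma$. Any agent who is not a singleton is blurred, since her view covers $m+1$ blocks with at most $m$ clusters. A singleton who is inside is also blurred. We claim that

$$g_k\le16\,d_i\qquad\text{for every blurred agent }i.\tag{2}$$

Apart from $g_i$ and $g_{i+1}$, every gap on the walk is also a gap of $x_{-i}$. Its length is thus either at most $d_i$ or more than $100d_i$. The walk starts at length $\gamma\le d_i$, and grows by a factor of at most 4 per move. Hence the lengths stay at most $d_i$ until it meets one of the two exceptional gaps. These are consecutive, so those that it visits have length at most $16d_i$. The next gap has length at most $64d_i$, and therefore at most $d_i$. The same then holds for all later gaps. This proves (2), and we deduce:

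> (∗∗) Suppose that $j$ is first in her block, is neither a loner nor a singleton pointing right, and has $g_j\le\frac54g_k$. Then nobody is charged to her block.

Indeed, loners are charged to their own blocks. A blurred agent $i$ has $g_j\le20d_i<\sigma_i/5$, so (∗) does not charge her to this block. Every remaining agent is a singleton pointing right, and is charged to her own block.

*Saving one location.* If $k$ is not a loner, then (∗∗) applies with $j=k$ and we are done. Otherwise $k$ points left. Take $C$ and $j$ from Lemma 3(c) with $i=k$. Since $g_j\ge\sigma_k$, agent $j$ is first in her block. She is not a loner, either because $j=k-1$ or by Lemma 3(c).

If $k$ is served at $p_j$, then the blocks of $j$ and $k$ have the same label and we are done. If not, (E) holds. As $d_k<\sigma_k/100\le g_j/100$, we get

$$g_k>0.99\,g_j\ge0.99\,\sigma_k>16\,d_k.$$

By (2), $k$ is not blurred. Hence $C=\{k-2,k-1\}$ lies within one block, and $j$ is not a singleton. Since also $g_j\le\frac54g_k$, statement (∗∗) applies to $j$.

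In every case, $m$ labels serve all the agents. ⋄

## 6 Welfare Bounds

We next bound the approximation ratios of the two mechanisms.

**Theorem 3.** *With $m$ facilities of ample capacity, LeaveOneOut has approximation ratio at most $8\cdot102^{m-1}$ for the maximum distance, and at most $4\cdot102^{m-1}n$ for the total distance.*

**Proof:** By Proposition 1, $D=w_m(x)$, and it suffices to show that each agent $i$ travels at most $4AD$. Let $e$ be her distance to the nearest other agent. She travels at most $e+d_i\le e+AD$, which is enough if $e\le3AD$.

Suppose $e>3AD$. In a cover of $x$ by $m$ intervals of length $D$, her interval contains nobody else. So $w_{m-1}(x_{-i})\le D$. Her own position is then on her menu, and she travels no distance. ⋄

The ratio for the maximum distance is large, but it does not depend on the number of agents. By comparison, no bound in terms of $n$ and $m$ is possible for $m\ge3$ when agents choose their own facility. For three facilities, the constants are small.

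**Theorem 4.** *With three facilities of equal capacity $c\ge\lfloor n/2\rfloor$, ThreePoint has approximation ratio at most 4 for the maximum distance and $2(n-2)$ for the total distance. If $c\ge n-2$, these bounds improve to 2 and $n-2$.*

**Proof:** Agents 1 and $n$ travel no distance. We show that every agent travels at most $2D$ in a crowded profile, and at most $D$ in any other. No profile is crowded when $c\ge n-2$, so the theorem then follows from Proposition 1.

We use two observations about an assignment attaining $D$.

- **(P1)** Among any four agents, two share a facility, and so are within $D$.
- **(P2)** Let $S$ be a set of more than $c$ agents, and take two agents outside $S$. As $S$ needs two facilities, one of these two agents is within $D$ of the other or of a member of $S$.

In a crowded profile, apply (P2) to the agents in $(\frac14,\frac34)$ and to agents 1 and $n$. This gives $D>\frac14$, and nobody travels more than $\frac12$.

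For an uncrowded profile, we first show that every agent is within $D$ of $\{0,t,1\}$. Up to symmetry, there are three cases.

In the first case, $t=x_{c+1}<\frac12$. For an agent at $s\in(0,t)$, applying (P1) to $0,s,t,1$ gives $D\ge\min\{s,t-s\}$. For an agent at $s\in(t,1)$, apply (P2) to the first $c+1$ agents and to $s$ and 1. This gives $D\ge\min\{s-t,1-s\}$.

In the other two cases, the halves compete and $\ell\ge q$, where $q=1-r$.

In the second case, $q>\frac14$, so $t=\frac12$. For an agent at $s\in(0,\frac12)$, applying (P1) to $0,s,r,1$ gives $D\ge\min\{s,\frac12-s\}$. For an agent at $s\in(\frac12,1)$, use $0,\ell,s,1$ instead.

In the third case, $q\le\frac14$, so $t=\max\{\ell,2q\}$. We have $D\ge q$, either trivially or by applying (P1) to $0,\ell,r,1$. This deals with the agents in $[r,1]$. The others lie in $[0,t]$. If $t=2q$, they are within $q$ of 0 or $t$. If $t=\ell$, apply (P1) as in the first case.

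It remains to consider $y\ne t$. By symmetry, suppose $y=2u>t$. As $u>0$ is minimal, more than $c$ agents lie in $[u,\frac34)$. Applying (P2) to them and to agents 1 and $n$ gives $D\ge u$. Agents in $[0,y]$ travel at most $u$, and agents to the right of $y$ are nearer to $y$ than to $t$. ⋄

The ratio of 2 cannot be improved. The proof is the single facility argument of Procaccia and Tennenholtz (2013), which Walsh (2020) also adapts to capacities. We include it to confirm that it holds for imposing mechanisms.

**Proposition 2.** *With ample capacities, no deterministic strategy proof mechanism has a ratio below 2 for the maximum distance.*

**Proof:** Suppose that one does. Put $n-m$ agents at 0, one at 1, and one at each of $10,20,\dots,10(m-1)$. Everyone must travel less than 1, so the agents at 0 and 1 share a facility at some $y\in(0,1)$.

Now move the agent at 1 to $y$. She must be served at $y$, or she would gain by reporting 1. The distant agents still need $m-1$ facilities of their own, so the agents at 0 are served at $y$ too. They travel $y$, while the optimum is $y/2$. This is a contradiction. ⋄

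## 7 One More Agent than Facilities

The uncapacitated impossibility already holds when $n=m+1$. In this case we can remove the dependence on $m$ from the ratio for the maximum distance.

The **OddPoint** mechanism serves each agent of odd rank at her own report. An agent $i$ of even rank has *bid* $\min\{g_i,g_{i+1}\}$. Let $b_i$ be the least bid of the other agents of even rank. Her menu consists of her neighbours' reports and the possibly empty interval $[x_{i-1}+2b_i,\ x_{i+1}-2b_i]$. She is served at the nearest point of this menu. Ties are broken in favour of a neighbour, and then to the left.

**Theorem 5.** *With $m\ge3$ facilities of capacity at least 2 and $m+1$ agents, OddPoint is feasible, anonymous and strategy proof. It has ratio at most 4 for the maximum distance.*

**Proof:** Every gap touches an agent of even rank, so the least bid is the shortest gap, which is $D$. An agent $i$ with this bid is at distance at least $2b_i-D\ge D$ from her interval. She therefore joins a neighbour. So at most $m$ locations are used, and the solution is feasible by Proposition 1.

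Every other agent $j$ of even rank has $b_j=D$, and so is within $2D$ of her menu. This gives the ratio of 4. Agents with equal reports travel no distance, so the order among them does not matter and the mechanism is anonymous.

Only an agent $i$ of even rank could gain from a lie. A report that keeps her rank leaves her menu unchanged. A report that changes her rank gets her served outside $(x_{i-1},x_{i+1})$, which is no better than a neighbour's position. ⋄

## 8 Conclusions

With three or more facilities, the capacitated problem does not turn into the uncapacitated one as capacities grow. The power to assign agents is by itself enough for a deterministic, anonymous and strategy proof mechanism to have a bounded approximation ratio. We proved this for any number of facilities of capacity at least $n-m+1$, and for three equal facilities of capacity at least $\lfloor n/2\rfloor$. For three facilities of ample capacity, the best possible ratio for the maximum distance is exactly 2.

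Several questions remain open. Our general ratio is exponential in $m$, while our lower bound is only 2. We have not shown that our bounds for the total distance are tight. We do not know whether a bounded ratio is possible for all $m$, with ample capacities, if every agent must be sent to a facility nearest her report. Finally, equal capacities $c$ now admit a bounded ratio both when $c=n/m$ and when $c\ge n-m+1$. Does every capacity in between? For three facilities, only the range $n/3<c<\lfloor n/2\rfloor$ is left.
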